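# A Congestion Trap in Quasi-dynamic Traffic Light Control with Lost Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an intersection under the quasi-dynamic controller of Geng and Cassandras recovers once both backlogs have reached their thresholds. We show that a fixed loss of time at the start of each GREEN can prevent recovery at loads below capacity. For constant arrival rates we determine, up to boundary cases, the GREEN limits that produce an attracting cycle in which neither queue falls below its threshold. The gradient used to tune the controller tends to zero there. For Poisson arrivals at load $1-\epsilon$ near one, fixed minimum GREENs, and a sufficiently large smaller threshold $D$, the mean time until a queue empties is at least of order $(\min\{D,1/\epsilon\}/\epsilon)^{1+\gamma}$. The exponent $\gamma$ is explicit and proportional to the lost time, and the bound holds for all maximum GREENs that meet the capacity requirement. Without maximum GREENs, this order is exact for $D\le\epsilon^{-1}\log^2(1/\epsilon)$, and the long-run backlog has a sharp transition: for equal thresholds $D=a\epsilon^{-1}\log(1/\epsilon)$, it drops asymptotically from $2D$ to $D$ as $a$ passes an explicit constant.

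## I. Introduction

The Traffic Light Control (TLC) problem is to divide time among competing flows so that queues stay short. Static controllers follow a fixed timetable, while responsive controllers react to measured traffic. One reason to prefer the latter is that they should cope better with bursts.

Geng and Cassandras [1] proposed a *quasi-dynamic* controller that only detects whether each backlog is above a threshold. It interrupts a GREEN, subject to minimum and maximum lengths, when the road being served is low and the other road is high. These lengths are tuned by Infinitesimal Perturbation Analysis (IPA). Later work tunes the thresholds [2] and extends the method to networks [3]. The experiments in [1] include bursts, but the acceleration of vehicles at the start of a GREEN is left for future work. We represent it by a fixed lost time and ask: *after a burst brings both queues to their thresholds, does either queue clear again?*

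The closest earlier results concern polling systems. Avrachenkov, Perel and Yechiali [4] study the same threshold rule without GREEN limits, and Jolles, Perel and Yechiali [5] include switch-over times. Both compute steady-state quantities for Markovian models with fixed parameters. For exhaustive service, Coffman, Puhalskii and Reiman [6] show that switch-over times produce a Bessel drift in heavy traffic; see [7] for exhaustive traffic signals. Perry and Whitt [8] find self-sustaining congestion under a different threshold control. To our knowledge, neither the trap described here nor the time needed to leave it has been studied.

The mechanism is as follows. When both roads are high, the controller serves each down to its threshold. When both are low, it waits for the RED road to climb to its threshold. Either way, cycles shorten as the total backlog approaches the sum of the thresholds. Short cycles lose more time than the intersection can spare, so this level is easy to cross upward and hard to cross downward. We prove three results.

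- For constant rates, Theorem 1 determines, up to boundary cases, when a trap exists and when it attracts every trajectory. With parameters from [1] and two seconds of lost time per GREEN, three extra vehicles raise the mean queue permanently from 8.5 to 22.7.
- For Poisson arrivals in heavy traffic with fixed minimum GREENs, Theorem 2 shows that lost time raises the *exponent* of the recovery time. Its lower bound covers all maximum GREENs that meet the capacity requirement.
- In the same setting without maximum GREENs, Theorem 3 locates a jump in the long-run backlog. To leading order, the critical threshold is $2\log(1/\epsilon)$ times the one at which the constant-rate model acquires an uncongested cycle.

We use the Lyapunov function method of Lamperti [9] and the work decomposition idea of Boxma and Groenendijk [10]. Above the thresholds, the drift we find is that of [6]. The new issue is the passage through the thresholds, where cycles have bounded length and diffusion scaling does not resolve the dynamics.

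Section II gives the model. Sections III and IV treat constant rates and Poisson arrivals. Section V contains an example, and Section VI concludes.

## II. Problem Formulation

### A. Quasi-dynamic Control

There are two roads $i=1,2$, and $j$ denotes the road other than $i$. A vehicle on road $i$ needs $h_i$ seconds of discharge. We measure the queue content $x_i(t)\ge0$ in these seconds and call it *work*. Label the roads so that their thresholds satisfy $S_1\ge S_2=D>0$, and put
$$S=(S_1,S_2),\qquad u_i=x_i-S_i,\qquad y=u_1+u_2 .$$
Road $i$ is *high* if $u_i>0$ and *low* otherwise. When $S_i$ is a multiple of $h_i$, this is a threshold on the vehicle count.

The controller has parameters $\theta_{i,1}\le\theta_{i,2}\le\infty$. A GREEN of road $i$ is *ended by the detectors* as soon as its age is at least $\theta_{i,1}$, road $i$ is low, and road $j$ is high. If this has not happened by age $\theta_{i,2}$, it ends then. A *cycle* is a GREEN of road 1 followed by a GREEN of road 2. Cycles start at times $0=t_0<t_1<\cdots$.

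### B. System Dynamics

Nothing departs during the first $\ell_i\in[0,\theta_{i,1})$ seconds of a GREEN of road $i$. Afterwards its work drains at unit rate. The lost time per cycle is $\ell=\ell_1+\ell_2$.

The work arriving on road $i$ by time $t$ is $A_i(t)=\rho_it+M_i(t)$, where $\rho_i>0$ and $\epsilon=1-\rho_1-\rho_2>0$. In Section III, $M_i=0$. In Section IV, vehicles arrive in independent Poisson streams of rates $\alpha_i=\rho_i/h_i$.

Let $\Lambda(t)$ be the accumulated lost time. Let $I(t)$ be the discharge capacity left unused because the GREEN road is empty. Then
$$y(t)=y(0)+M_1(t)+M_2(t)-\epsilon t+\Lambda(t)+I(t).\tag{1}$$

### C. Objective Function

As in [1], the sample cost is
$$L_t(\theta)=\frac1t\int_0^t\big(w_1x_1(s)+w_2x_2(s)\big)\,ds ,$$
and the IPA estimator is its gradient in $\theta$. We write $J=\lim_{t\to\infty}L_t$.

The *recovery time* $\tau$ is the first time either queue is empty, starting from $x(0)=S$. If $\ell=0$, optional stopping in (1) gives
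$$\mathbb E\tau\le(S_1+S_2)/\epsilon.\tag{2}$$

## III. Constant Arrival Rates

### A. The cycle map

A GREEN of road $i$ starting at $x$ has length
$$g_i=\max\Big\{\frac{x_i-S_i+\ell_i}{1-\rho_i},\ \frac{S_j-x_j}{\rho_j}\Big\}\quad\text{clipped to }[\theta_{i,1},\theta_{i,2}],\tag{3}$$
and changes the state by
$$x_i\mapsto[x_i+\ell_i-(1-\rho_i)g_i]^+,\qquad x_j\mapsto x_j+\rho_jg_i.\tag{4}$$
Let $F$ be the resulting map over one cycle. Let $\hat F$ be the map on $\mathbb R^2$ obtained by omitting the positive parts. Vectors are ordered coordinatewise.

The GREEN lengths that exactly carry the load are
$$g_i^*=\ell_i+\rho_i\ell/\epsilon .$$
They satisfy $(1-\rho_i)g_i^*=\ell_i+\rho_ig_j^*$. Over the first $m$ cycles, let $d_i$ be the sum of $g_i-g_i^*$, and let $I_i$ be the unused capacity of road $i$. Then
$$B\binom{d_1}{d_2}=\binom{I_1}{I_2}+x(0)-x(t_m),\qquad B=\begin{pmatrix}1-\rho_1&-\rho_1\\-\rho_2&1-\rho_2\end{pmatrix}.\tag{5}$$
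Since $\det B=\epsilon$, every entry of $B^{-1}$ is positive. The trap will occur under the condition
$$\theta_{i,1}<g_i^*<\theta_{i,2},\qquad i=1,2.\tag{6}$$

**Lemma 1.** *Each GREEN map, with or without the positive part, is continuous and preserves order. Hence so do $F$ and $\hat F$, and $\hat F\le F$. Under (6), $\hat F$ has exactly two fixed points,*
$$x^{\rm tr}=(S_1+\rho_1g_2^*,\ S_2),\qquad x^{\rm un}=(S_1,\ S_2-\rho_2g_1^*).$$
*Their states after the first GREEN are $(S_1,S_2+\rho_2g_1^*)$ and $(S_1-\rho_1g_2^*,S_2)$, respectively.*

*Proof:* The slope of (3) lies in $[0,1/(1-\rho_i)]$ with respect to $x_i$, and in $[-1/\rho_j,0]$ with respect to $x_j$. Thus (4) preserves order.

At a fixed point of $\hat F$ we have $Bd=0$, so $g_i=g_i^*$. By (6), neither length is clipped, so at each switch one queue equals its threshold. A queue grows during its RED, so it cannot be the same queue at both switches. This leaves the two stated points, and substitution shows that both are fixed. ∎

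### B. The trap

**Theorem 1.** *Let the arrival rates be constant.*

*(a) If $\theta_{i,2}<g_i^*$ for some $i$, every trajectory is unbounded. If $\theta_{i,1}>g_i^*$ for some $i$, every trajectory has an empty queue at arbitrarily late times.*

*(b) Under (6), $F^m(x)\to x^{\rm tr}$ for every state $x\ge x^{\rm un}$ other than $x^{\rm un}$. This includes every $x\ge S$.*

*(c) Assume (6). If $S_j<\rho_jg_i^*$ for some road $j$, then $F^m(x)\to x^{\rm tr}$ for every state $x$. If $S_j>\rho_jg_i^*$ for both roads, an initially empty intersection converges to a different periodic regime, in which a queue empties in every cycle.*

*Proof:* **(a)** By (5), $d$ is bounded below if the trajectory is bounded. It is bounded above if $I_1$ and $I_2$ are bounded. The two hypotheses force $d_i\to-\infty$ and $d_i\to+\infty$, respectively.

**(b)** One cycle of $\hat F$ changes $x_1+x_2$ by $-\epsilon\sum_i(g_i-g_i^*)$. By Lemma 1, the sets $\{x\ge x^{\rm tr}\}$ and $\{x^{\rm un}\le x\le x^{\rm tr}\}$ are invariant under $\hat F$. On the first, $F=\hat F$, and (3) gives $g_i\ge g_i^*$ for both roads. On the second, it gives $g_i\le g_i^*$.

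In either set, the orbit is bounded and $x_1+x_2$ is monotone along it. Hence $g_i\to g_i^*$, and every limit point is fixed. In the second set $x_1+x_2$ is nondecreasing, so $x^{\rm un}$ is not a limit point unless the orbit starts there. All other orbits in the two sets therefore converge to $x^{\rm tr}$. Now use
$$\hat F^m(x\wedge x^{\rm tr})\le F^m(x)\le F^m(x\vee x^{\rm tr}).$$

**(c)** The sequence $F^m(0)$ increases to a fixed point $x^{\rm fr}\le x^{\rm tr}$.

Suppose its cycle has unused capacity, say on road $i$. By (5), both GREENs exceed their values $g^*$, and hence their minima. Road $i$ is empty at the end of its GREEN, so $x_j\le S_j$ then, since otherwise the light would have switched earlier. Consequently $x_j<S_j$ at the end of its own GREEN, and the same argument gives $x_i\le S_i$ at that time. Each threshold is thus at least the work received during a RED. Hence $S_j>\rho_jg_i^*$ for both roads.

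If $S_j<\rho_jg_i^*$ for some road, it follows that $x^{\rm fr}$ is fixed by $\hat F$. The cycle of $x^{\rm un}$ has a negative coordinate, so $x^{\rm fr}=x^{\rm tr}$. The bounds $F^m(0)\le F^m(x)\le F^m(x\vee x^{\rm tr})$ give global convergence.

If $S_j>\rho_jg_i^*$ for both roads, the cycle of $x^{\rm un}$ is positive. For small $s>0$, (3) and (4) give
$$F\big(x^{\rm un}-(0,s)\big)=x^{\rm un}-(0,s/\lambda),\qquad \lambda=\frac{\rho_1\rho_2}{(1-\rho_1)(1-\rho_2)}<1.$$
Therefore $x^{\rm fr}\le x^{\rm un}-(0,s)$. This point is not fixed by $\hat F$, so its cycle has unused capacity. ∎

In view of (a), we call $\theta_{i,2}\ge g_i^*$, $i=1,2$, the *capacity requirement*.

### C. Cost derivative

**Corollary 1.** *Under (6), if $x(0)\ge S$, then*
$$J=\sum_iw_i\Big(S_i+\frac{\rho_i(1-\rho_i)\ell}{2\epsilon}\Big),$$
*and $\nabla L_t(\theta)=O(1/t)$ wherever this gradient exists.*

*Proof:* On the limiting cycle, $x_i$ is a sawtooth of height $\rho_i(1-\rho_i)\ell/\epsilon$ above $S_i$. This gives $J$.

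Near $x^{\rm tr}$, and for all nearby $\theta$, the first term in (3) determines both GREENs. There $F$ is affine, does not involve $\theta$, maps into the line $x_2=S_2$, and contracts this line by $\lambda$. The orbit reaches this neighborhood after finitely many cycles, which depend on $\theta$ in a Lipschitz way. The Lipschitz constants of the later cycle lengths and cycle costs decay geometrically. Thus $tL_t$ is locally Lipschitz in $\theta$, uniformly in $t$. ∎

## IV. Poisson Arrivals

Random fluctuations eventually release the trap, and we now determine how long this takes. Let $\ell>0$ and $\rho_i=(1-\epsilon)r_i$, where $r_1+r_2=1$. Define
$$\sigma^2=r_1h_1+r_2h_2,\qquad \gamma=\frac{2\ell r_1r_2}{\sigma^2},\qquad \nu=\frac{2\epsilon}{\sigma^2},\qquad \Omega=\min\{D,1/\epsilon\}^{1+\gamma}.$$

Positive constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $r_i,h_i,\ell_i,\theta_{i,1}$. We always take $\epsilon\le\epsilon_0$ and $D\ge D_0$, for suitable constants of the same kind. Lemmas 2–5 use the following assumption.

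**Assumption A.** $\theta_{1,2}=\theta_{2,2}=\infty$ and $D\le\epsilon^{-1}\log^2(1/\epsilon)$.

### A. A single cycle

Every GREEN ends almost surely, because the RED road eventually stays high and the GREEN road has negative drift. Let $K=\max_i\max\{h_i,\theta_{i,1}\}$ and take $D_0>K$. A GREEN of road $i$ that starts with $u_i\ge0$ has two properties, whatever its maximum length.

First, suppose the detectors end it. This happens at its minimum age, when $u_i$ falls to zero, or when $u_j$ jumps above zero. In each case, at its end,
$$u_j-y^+=-u_i-y^-=\min\{-u_i,u_j\}\in[0,K].\tag{7}$$

Second, road $i$ cannot empty before the minimum age. If it is empty and still GREEN, road $j$ must be low. Hence
$$y\le-D\quad\text{whenever the GREEN road is empty.}\tag{8}$$

Under Assumption A, every cycle therefore ends in
$$\mathcal X=\{x\ge0:\ u_2\le0\le u_1,\ \min\{u_1,-u_2\}\le K\}.$$
This set contains $S$, and $y\ge-D$ on it.

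Consider a cycle starting at $x\in\mathcal X$. Let $T$ be its length, and put $\langle y\rangle=1+|y|$ and $n=\langle y(0)\rangle$. Let $\mathcal E$ be the event that a GREEN road is empty at some time during the cycle.

**Lemma 2.** *There is a random variable $\xi\ge1$ with $\mathbb E_xe^{c\xi}\le C$ such that*
$$\Big|T-\frac{|y(0)|}{r_1r_2}\Big|+I(T)+\sup_{t\le T}|y(t)-y(0)|\le R:=C_1(\xi\sqrt n+\epsilon n).\tag{9}$$
*Moreover, $\mathbb E_xT\asymp n$, and*
$$y(0)+D\le R\le C\xi\sqrt n\quad\text{on }\mathcal E.\tag{10}$$

We take $C_1\ge1+K$ and $C_1\epsilon_0\le1/8$.

*Proof:* Put $\mu(t)=\sup_{s\le t}(|M_1(s)|+|M_2(s)|)$ and $b=1+\mu(T)+\epsilon T$. By (8), $y\le y(0)$ wherever $I$ increases. Evaluating (1) at the end of the last such interval gives $I(T)\le b$. Hence $\sup_{t\le T}|y(t)-y(0)|\le Cb$.

Let the first GREEN end at $T_1$. By (7),
$$A_2(T_1)=u_2(T_1)-u_2(0)=y(T_1)^++y(0)^-+O(1)=|y(0)|+O(b).$$
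Thus $r_2T_1=|y(0)|+O(b)$. Likewise $r_1(T-T_1)=|y(0)|+O(b)$, so $T=|y(0)|/(r_1r_2)+O(b)$. For small $\epsilon$, this implies
$$T\le C'(n+\mu(T)).\tag{11}$$
Therefore (9) holds with $\xi=1+\mu(T)/\sqrt n$.

The tail bound on $\xi$ uses only (11) and Bernstein's maximal inequality,
$$\mathbb P(\mu(t)\ge v)\le4\exp\big(-cv^2/(t+v)\big).$$
If $T>t\ge2C'n$, then $\mu(m+1)\ge m/(2C')$ for the integer $m=\lfloor T\rfloor\ge t-1$. Summing over $m$ gives $\mathbb P(T>t)\le Ce^{-ct}$. For $s\ge1$, take $t=2C'ns$ to obtain
$$\mathbb P(\mu(T)>s\sqrt n)\le\mathbb P(T>t)+\mathbb P(\mu(t)>s\sqrt n)\le Ce^{-cs}.$$

Now $\mathbb E_xT\asymp n$ follows from (9) and $T\ge\theta_{1,1}$. The first inequality in (10) follows from (8). For the second, if $y(0)<0$, Assumption A gives $\epsilon n\le\sqrt n$. If $y(0)\ge0$, then $R\ge n$, so $C_1\epsilon n\le R/8$. ∎

### B. Drift estimates

Write $\Delta f=f(y(T))-f(y(0))$ and $p=f'$. Dynkin's formula reads
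$$\mathbb E_x\Delta f=\mathbb E_x\int_0^T\mathcal Gf(y(t))\,dt+\mathbb E_x\int_0^Tp(y(t))\,(d\Lambda+dI),\tag{12}$$
where $\mathcal Gf(y)=\sum_i\alpha_i[f(y+h_i)-f(y)]-p(y)$. It holds for bounded continuous $p$, with $T$ or any other integrable stopping time. In particular,
$$\mathbb E_x\Delta y=\ell+\mathbb E_xI(T)-\epsilon\,\mathbb E_xT.\tag{13}$$

Define the weights
$$\omega(y)=\begin{cases}\langle y\rangle^{-\gamma}+\epsilon^\gamma,&y\ge0,\\ \langle y\rangle^{\gamma}e^{-\nu|y|},&-D\le y<0,\end{cases}\qquad
\kappa(y)=\begin{cases}\langle y\rangle^{-1},&y\ge0,\\ \langle y\rangle^{-0.9},&y<0,\end{cases}$$
with $\omega(y)=\omega_D:=\omega(-D)$ for $y<-D$. Assumption A gives $\epsilon\le\kappa$ on $[-2D,0)$. Call $p\in C^2(\mathbb R)$ *admissible* if $|p^{(k)}|\le C\omega\kappa^k$ for $k=0,1,2$. Put
$$\mathcal Hp(y)=|y|p'(y)+(\gamma-\nu|y|)p(y).$$

**Lemma 3.** *If $p=f'$ is admissible, $x\in\mathcal X$ and $y=y(0)$, then*
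$$\mathbb E_x\Delta f=\frac\ell\gamma\,\mathcal Hp(y)+\mathbb E_x\int_0^Tp\,dI+O\big(\omega(y)e(y)\big),$$
*where $e(y)=(1+\epsilon n)(n^{-1/2}+\epsilon)$ for $y\ge0$, and $e(y)=n^{-0.3}$ for $y<0$.*

*Proof:* We first claim that $|y'-y|\le2R$ implies
$$\omega(y')\le Q\omega(y),\qquad\kappa(y')\le Q\kappa(y),\qquad Q=C\xi^C\exp(C\epsilon^{1/3}\xi).$$
If $R<n/4$, then $y'$ has the sign of $y$ and $\langle y'\rangle\asymp n$. Otherwise (9) gives $n+\langle y'\rangle\le C\xi^2$. This handles the power factors. The exponential factor can increase only if $y<0$, and then by at most $e^{2\nu R}\le\exp(C\epsilon\sqrt D\,\xi)$. This proves the claim. For small $\epsilon_0$, Lemma 2 gives $\mathbb E_x[Q^3\xi^2]\le C$.

From now on, evaluate $\omega$ and $\kappa$ at $y$. Put $\Phi=\frac12\sigma^2p'(y)-\epsilon p(y)$, so that $|\Phi|\le C\omega(\kappa+\epsilon)$. For $|y'-y|\le R$, Taylor's formula gives
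$$\mathcal Gf(y')=\Phi+O\big(Q^3\omega\kappa(\kappa+\epsilon)R\big),\qquad p(y')=p(y)+O(Q^2\omega\kappa R).$$
Insert these in (12), using (9), $T\le C\xi n$ and $\Lambda(T)=\ell$. The main term is
$$\frac{|y|\Phi}{r_1r_2}+\ell p(y)=\frac\ell\gamma\,\mathcal Hp(y).$$
Since $n\kappa\ge1$, the total error is $O\big(\omega\,n\kappa(\kappa+\epsilon)(\sqrt n+\epsilon n)\big)$. This is $O(\omega e)$ for either sign of $y$. ∎

Let $\delta=\min\{1/4,\gamma\}$ and
$$\psi(y)=\langle y\rangle^{-\delta}\omega(y),\qquad\varphi(y)=\epsilon^\gamma(1+\epsilon y)\mathbf 1\{y\ge0\}.$$

**Lemma 4.** *There are a constant $K_0$ and nonnegative Lipschitz functions $f,f^\uparrow,f^\downarrow$ such that, with $\chi(y)=\mathbf 1\{|y|\le K_0\}$, every $x\in\mathcal X$ satisfies*
$$\mathbb E_x\Delta f\le C\chi-c\big(\psi+\varphi+\omega_D\mathbb E_xI(T)\big),\tag{14}$$
$$\mathbb E_x\Delta f^\uparrow\ge c\chi-C\varphi,\tag{15}$$
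$$\mathbb E_x\Delta f^\downarrow\ge c\chi-C\omega_D\mathbb E_xI(T).\tag{16}$$
*All three functions vanish at $0$ and are $O(\langle y\rangle^{1+\gamma})$. On $[-D,-D/2]$ we have $f\asymp f^\downarrow\asymp\Omega$ and $f^\uparrow=0$. For $y>K_0$, both $f$ and $f^\uparrow$ have first derivative $\asymp\omega$ and second derivative $O(\omega/y)$.*

*Proof:* **Step 1: Construction.** For $s>0$, let
$$W(s)=s^{-\gamma}e^s\int_s^\infty v^{\gamma-1}(1+v)e^{-v}\,dv=\int_0^\infty s^{-\gamma}(s+v)^{\gamma-1}(1+s+v)e^{-v}\,dv .$$
The first expression gives $sW'+(\gamma-s)W=-(1+s)$. The second gives $|W^{(k)}|\le Cs^{-k}W$ for $k=1,2$. The limits at $0$ and $\infty$ show that $W\asymp1+s^{-\gamma}$. Set
$$p_0(y)=\begin{cases}\nu^\gamma W(\nu y),&y>0,\\-|y|^\gamma e^{-\nu|y|},&y<0,\end{cases}\qquad p_\pm=(1\mp|y|^{-\delta})p_0 .$$

We modify $p_\pm$ in two places. Multiply it by a fixed smooth cutoff equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Over $[-D-D^{0.9},-D]$, pass to the constant $p_\pm(-D)$ by a smooth convex combination, and keep that constant further down.

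Since $\nu\le C\kappa$ on $[-2D,0)$, the resulting functions are admissible. So are their restrictions to either half-line, extended by zero. They satisfy $yp_\pm(y)\ge0$, and $-p_\pm\asymp\omega_D$ on $(-\infty,-D]$.

Let $f(y)=\int_0^yp_-$. Let $f^\uparrow(y)=\int_{K_0}^yp_+$ for $y>K_0$, and $f^\downarrow(y)=\int_{-K_0}^yp_+$ for $y<-K_0$, with both zero elsewhere. Integration gives the stated sizes once $D_0$ and $1/\epsilon_0$ exceed $4K_0$.

**Step 2: States with $|y|>K_0$.** For $y\ge-D$ with $|y|\ge2$,
$$\mathcal Hp_\pm=\pm\delta|y|^{-\delta}|p_0|-(1\mp|y|^{-\delta})\,\nu^\gamma(1+\nu y)\mathbf 1\{y>0\}.$$
The two terms have magnitudes comparable to $\psi$ and $\varphi$.

The error in Lemma 3 is at most $CK_0^{-0.05}\psi$ if $y<-K_0$ or $K_0<y\le1/\epsilon$. It is at most $C\sqrt\epsilon\,\varphi$ if $y>1/\epsilon$. Choose $K_0$ large and $\epsilon_0$ small enough to absorb it. By (8), $-\int p_\pm\,dI\asymp\omega_DI(T)$. This proves (14) for these states.

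For $y>K_0$, compare $f^\uparrow$ with the primitive of $p_+\mathbf 1\{y>0\}$ that vanishes at $K_0$. That primitive lies below $f^\uparrow$ and equals it at the starting point, so Lemma 3 gives (15). For $y<-K_0$, (15) holds because $\Delta f^\uparrow\ge0$. Exchanging the two half-lines proves (16).

**Step 3: States with $|y|\le K_0$.** Here (14) follows directly from Lemma 3. For (15) and (16), it suffices to show that each of the events $y(T)\ge K_0+1$ and $y(T)\le-K_0-1$ has probability at least $c$.

By (7) and (9), with probability at least $1/2$ the first GREEN ends with $|u_1|+|u_2|\le C$. We describe two continuations, each with probability bounded below.

- A large fixed number of vehicles arrive on road 1 during the next minimum GREEN. Then $u_1(T)\ge K_0+K+1$.
- No vehicle arrives for a long fixed time. Then, within one second, enough arrive on road 1 to make it high, and none on road 2. This gives $u_2(T)\le-K_0-K-1$, provided $D_0\ge K_0+K+1$.

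By (7), these continuations give the two required events. ∎

We will sum these inequalities over cycles. Let
$$x^\circ=\big(h_1(\lfloor S_1/h_1\rfloor+1),\,0\big)\in\mathcal X,\qquad N^\circ=\min\{m\ge1:x(t_m)=x^\circ\}.$$
For a stopping time $N$ of the cycles, write $\Sigma(\phi)=\mathbb E\sum_{m<N}\phi(y(t_m))$.

**Lemma 5.** *From every $x\in\mathcal X$, $\mathbb Et_{N^\circ}<\infty$. For $N\le N^\circ$, relations (13)–(16) may be summed over $m<N$, and*
$$\mathbb EN\le\epsilon^{-\gamma}\,\Sigma(\psi+\varphi)+\frac{C\epsilon\,\mathbb Et_N}{\log(1/\epsilon)}.\tag{17}$$

*Proof:* Fix $\epsilon$ and $S$. By (10), $\mathbb E_xI(T)\le C\sqrt n$. Thus (13) gives $\mathbb E_x\Delta y\le-\frac\epsilon2\mathbb E_xT$ outside a bounded subset of $\mathcal X$.

From that subset, one cycle reaches $x^\circ$ with probability bounded below. Indeed, in each GREEN let no vehicle arrive until the GREEN road is empty, and then let vehicles arrive only on the RED road until it is high. The number of visits to the subset before $N^\circ$ therefore has finite mean. Sum (13) up to $N^\circ\wedge m$, use $y\ge-D$ on $\mathcal X$, and let $m\to\infty$. This gives $\mathbb Et_{N^\circ}<\infty$.

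Now $\Sigma(\langle y\rangle)\asymp\mathbb Et_N<\infty$. By (9), increments of Lipschitz functions are absolutely summable in expectation, which justifies the summations.

Finally, put $Y=\gamma\nu^{-1}\log(1/\epsilon)$. Since $\delta\le\gamma$, we have $\psi+\varphi\ge\epsilon^\gamma$ for $y\ge-Y$. Hence $1\le\epsilon^{-\gamma}(\psi+\varphi)+\langle y\rangle/Y$, and (17) follows. ∎

### C. Recovery time

**Theorem 2.** *Let arrivals be Poisson, with $\ell>0$, $\epsilon\le\epsilon_0$ and $D\ge D_0$. For all maximum GREEN lengths $\theta_{i,2}\in[g_i^*,\infty]$,*
$$\mathbb E\tau\ge c\left(\frac{\min\{D,1/\epsilon\}}{\epsilon}\right)^{1+\gamma}.$$
*Under Assumption A, the reverse inequality also holds, with $C$ in place of $c$.*

*Proof:* **Step 1: A cycle in which a queue empties.** Work under Assumption A, and let $\mathcal B=\mathcal E\cap\{R>D/4\}$. By (9) and (10),
$$-D\le y(T)\le-D/2\quad\text{and}\quad I(T)\le D/4\qquad\text{on }\mathcal E\setminus\mathcal B.\tag{18}$$
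On $\mathcal B$, (10) gives $c(D+n)\le R\le C\xi\sqrt n$. Hence $D+n+R\le C\xi^2$ there. Also $\psi\ge n^{-\gamma-\delta}e^{-\nu D}$ and $\nu D\le CD^{0.1}$. The exponential tail of $\xi$ now yields
$$\mathbb E_x\big[(D+n+R)^{1+\gamma};\mathcal B\big]\le Ce^{-c\sqrt{D+n}}\le Ce^{-c'\sqrt D}\,\psi(y(0)).\tag{19}$$

**Step 2: Upper bound.** Start from $S$, and let $N\le N^\circ$ count the cycles up to and including the one containing $\tau$. Summing (14) gives $\Sigma(\psi+\varphi)\le C\Sigma(\chi)$. By (18) and (19),
$$\mathbb Ef^\downarrow(y(t_N))\le C\Omega+Ce^{-c\sqrt D}\Sigma(\chi),\qquad \mathbb EI(t_N)\le D/4+Ce^{-c\sqrt D}\Sigma(\chi).$$
We have $\omega_DD\le C\Omega$ and $\omega_D\le CD^\gamma$. Summing (16) therefore gives
$$\Sigma(\chi)\le C\Omega+CD^\gamma e^{-c\sqrt D}\Sigma(\chi).$$
For large $D_0$, it follows that $\Sigma(\chi)\le C\Omega$ and $\mathbb EI(t_N)\le CD$. By (13) and (17),
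$$\epsilon\,\mathbb Et_N\le\ell\,\mathbb EN+CD\le C\epsilon^{-\gamma}\Omega+CD+\frac{C\epsilon\,\mathbb Et_N}{\log(1/\epsilon)}.$$
Assumption A implies $D\le\epsilon^{-\gamma}\Omega$. Absorbing the last term gives $\mathbb E\tau\le\mathbb Et_N\le C\epsilon^{-1-\gamma}\Omega$.

**Step 3: A function for the lower bound.** Now allow any $\theta_{i,2}\ge g_i^*$. Fix $c_1>0$ so that $t^*=c_1/\epsilon$ satisfies $K<t^*<\min_ig_i^*$ for small $\epsilon$. Put
$$Y_0=\eta/\epsilon,\qquad\eta=\min\{1,c_1r_1r_2\}/8.$$
Until $\tau$, the process $u$ does not depend on $S$, so lowering the thresholds can only reduce $\tau$. We may therefore assume $S_1=S_2=D\le Y_0$. This changes $\Omega$ by at most a constant factor.

Let $V=f-C_2f^\uparrow-C_3\epsilon^\gamma y$. Choose $C_2$ large enough to cancel the $\chi$ term in (14) and to make $V'\le0$ for $y>K_0$. Note that $\varphi\le\epsilon^\gamma(1+C\epsilon\mathbb E_xT)$. By (13), we can then choose $C_3$ so that, for a cycle without maximum GREENs starting in $\mathcal X$,
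$$\mathbb E_x\Delta V\le-c\psi+C\epsilon^{1+\gamma}\mathbb E_xT.\tag{20}$$
Also $V(0)=0$, and $V\ge c_2\Omega$ on $[-D,-D/2]$ for a constant $c_2>0$. For $y\ge Y_0/2$ we have $|V'|\le C\epsilon^\gamma$ and $|V''|\le C\epsilon^{1+\gamma}$, so
$$V'\le0,\qquad\mathcal GV\le C\epsilon^{1+\gamma}\qquad(y\ge Y_0/2).\tag{21}$$

Multiply $V'$ by $\zeta(\epsilon y)$, where $\zeta$ is a smooth cutoff equal to $1$ below $1$ and to $0$ above $2$. Then (21) still holds, and $|V|\le C\epsilon^{-1-\gamma}$ on $[-D,\infty)$.

Call a quantity *negligible* if it is $O(e^{-c/\sqrt\epsilon})$. The cutoff changes $V(y(T))$ by $O(y(T))$, and only when $y(T)>1/\epsilon$. If $y(0)\le Y_0$, this requires $\xi\ge c/\sqrt\epsilon$. The expected change is then negligible, so (20) remains valid for such states.

**Step 4: Cycles with maximum GREENs.** We distinguish two types of starting state and define a rare *failure* for each. Let $\tilde T$ be the time until the cycle ends or fails.

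**Case (I): $x\in\mathcal X$ and $y\le Y_0$.** The cycle fails if it is still running at age $t^*$. Until then it coincides with the cycle without maximum GREENs. By (9) and the choice of $\eta$, both the failure probability and $\mathbb E_x(T-\tilde T)$ are negligible. Without failure, the cycle ends in $\mathcal X$.

**Case (II): $u_1\ge0$ and $y>Y_0$.** The cycle fails if a GREEN reaches age $t^*$ and the RED road has received at most $2Y_0$ work during it. This has negligible probability. It also fails if $y$ falls to $Y_0/2$.

Suppose a GREEN of road $i$ reaches its maximum before failure. From age $t^*$ onward, $u_j>2Y_0-D\ge Y_0$. Since the detectors did not end the GREEN earlier, it ends with $u_i\ge0$, and so with $y>Y_0$.

Thus, before failure, each GREEN starts with its own road at or above threshold. By (8), no queue empties. Without failure, the cycle ends in $\mathcal X$ or in a state of type II.

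It remains to bound the second kind of failure. Up to time $t\le\tilde T$, the work received by the RED road during the current GREEN is at most $y(t)+2D\le C(n+\mu(t))$. Adding over the two GREENs shows that $\tilde T$ satisfies (11). The tail argument in Lemma 2 then gives
$$y(t)\ge y(0)-C(\xi\sqrt n+\epsilon n),\qquad t\le\tilde T,$$
with $\mathbb Ee^{c\xi}\le C$. Reaching $Y_0/2$ requires $\xi\ge c/\sqrt\epsilon$, which has negligible probability.

**Step 5: Lower bound.** We may assume $\mathbb E\tau<\infty$. Let $N$ count the cycles up to and including the first that fails or contains $\tau$. By Step 4, each starts in a state of type I or II. Put $U_m=V(y(t_m))$ for $m<N$, and $U_N=c_2\Omega$. We claim that, conditionally on the past, on $\{m<N\}$,
$$\mathbb E[U_{m+1}-U_m]\le C\epsilon^{1+\gamma}\,\mathbb E\tilde T_m .$$

In Case (I), use (20). Replacing $V(y(T))$ by $c_2\Omega$ does not increase it on $\mathcal E\setminus\mathcal B$, by (18). On $\mathcal B$, (19) shows that the expected increase is absorbed by $-c\psi$ when $D_0$ is large. In Case (II), use (21) and (12) up to $\tilde T$. In both cases, the replacement on failure has negligible expected cost, which is absorbed because $\tilde T\ge c$.

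The sequence $U_m$ is bounded, and $\sum_{m<N}\tilde T_m\le\tau+t^*$. Optional stopping gives
$$c_2\Omega\le C\epsilon^{1+\gamma}(\mathbb E\tau+t^*).$$
Since $\epsilon^{1+\gamma}t^*=c_1\epsilon^\gamma$ is small and $\Omega\ge1$, the lower bound follows. ∎

### D. Long-run cost

The intersection also falls back into the trap. The balance between the two transitions is governed by
$$Z=\exp\Big\{\frac2{\sigma^2}\Big(\epsilon D-\ell r_1r_2\log\frac D\epsilon\Big)\Big\}\asymp\frac{\epsilon^\gamma}{\omega_D}.$$

**Theorem 3.** *Let arrivals be Poisson, with $\ell>0$, $\epsilon\le\epsilon_0$, $D\ge D_0$ and $w_1=w_2=1$. Under Assumption A, the limits $J$ and $q=\lim_{t\to\infty}I(t)/(\epsilon t)\in[0,1]$ exist almost surely and do not depend on the initial state. They satisfy*
$$J=S_1+S_2-qD+O(1/\epsilon),\qquad q\le CZ,\qquad1-q\le\frac CZ+\frac C{\log(1/\epsilon)}.$$
*In particular, let $D=a\epsilon^{-1}\log(1/\epsilon)$ with $a>0$ fixed. As $\epsilon\to0$,*
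$$J=\begin{cases}S_1+S_2+o(D),&a\le2\ell r_1r_2,\\ S_1+o(D),&a>2\ell r_1r_2.\end{cases}$$

*Proof:* The first cycle ends in $\mathcal X$, and by Lemma 5 the process regenerates at $x^\circ$. Start there and take $N=N^\circ$. The renewal-reward theorem and (13) give
$$q=\frac{\mathbb EI(t_N)}{\epsilon\,\mathbb Et_N},\qquad1-q=\frac{\ell\,\mathbb EN}{\epsilon\,\mathbb Et_N}.$$

The left sides of (14)–(16) sum to zero. From (14) and (15),
$$\omega_D\,\mathbb EI(t_N)\le C\Sigma(\chi)\le C\Sigma(\varphi)\le C\epsilon^\gamma(\mathbb EN+\epsilon\,\mathbb Et_N)\le C\epsilon^{1+\gamma}\mathbb Et_N .$$
Hence $q\le CZ$. From (14) and (16),
$$\Sigma(\psi+\varphi)\le C\Sigma(\chi)\le C\omega_D\,\mathbb EI(t_N).$$
Substituting this in (17) gives the bound on $1-q$.

For $J$, apply (12) over $[0,t_N]$ with $p(y)=\min\{y,k\}$, $k>0$. This function is bounded on the state space, and its primitive $f_k$ satisfies $\mathcal Gf_k=-\epsilon p+O(1)$ uniformly in $k$.

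In each cycle, (9) gives $\mathbb E_x\int|p|\,d\Lambda\le Cn$. Wherever $I$ increases, $-D-R\le y\le-D$. By (9) and (10),
$$\mathbb E_x\int_0^T|p+D|\,dI\le\mathbb E_x[R^2;\mathcal E]\le Cn .$$
Since $\Sigma(\langle y\rangle)\le C\,\mathbb Et_N$, we obtain
$$\epsilon\,\mathbb E\int_0^{t_N}\min\{y(t),k\}\,dt=-D\,\mathbb EI(t_N)+O(\mathbb Et_N).$$
Let $k\to\infty$ by monotone convergence and divide by $\epsilon\,\mathbb Et_N$. This gives the formula for $J$.

Finally, for the stated choice of $D$,
$$\tfrac12\sigma^2\log Z=(a-2\ell r_1r_2)\log(1/\epsilon)-\ell r_1r_2\log\big(a\log(1/\epsilon)\big).$$
This tends to $-\infty$ if $a\le2\ell r_1r_2$, and to $+\infty$ otherwise. ∎

The critical constant involves neither the variance $\sigma^2$ nor the minimum GREEN lengths. By Theorem 1(c), the constant-rate model has an uncongested cycle once $D$ exceeds about $\ell r_1r_2/\epsilon$. With Poisson arrivals, the long-run backlog drops only at a threshold asymptotically $2\log(1/\epsilon)$ times as large.

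## V. Numerical Example

We take from [1] the values $h_i=1$, mean interarrival times $1.9$ and $3$, thresholds $S=(8,8)$, and the GREEN limits $[10,30]$ and $[10,18]$ listed for those rates. We add $\ell_i=2$ and use constant rates and unit weights. All values below are computed from (3) and (4).

Here $\epsilon=8/57$ and $g^*=(17,11.5)$, so (6) holds. The unstable fixed point is $x^{\rm un}=(8,7/3)$. An empty intersection reaches the fixed point $(8,0)$ in one cycle.

| Regime | State at cycle start | GREEN lengths | $J$ |
|---|---|---|---|
| Uncongested | $(8,\ 0)$ | $(24,\ 15.2)$ | $8.50$ |
| Trapped | $(14.05,\ 8)$ | $(17,\ 11.5)$ | $22.72$ |

Suppose three extra vehicles join road 2 at the start of an uncongested cycle. The state becomes $(8,3)\ge x^{\rm un}$, so by Theorem 1 it converges to the trap. A static controller with GREEN lengths $(24,15.2)$ has spare capacity on both roads and returns to cost $8.50$ after any burst. By Theorem 1(a), raising $\theta_{2,1}$ above $11.5$ removes the trap. By Corollary 1, the long-run gradient in the trap gives no sign of this.

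For Poisson arrivals with $h_i=1$, $r_i=1/2$ and $\ell_i=2$, we have $\gamma=2$. For small $\epsilon$ and equal thresholds $D_0\le D\le1/\epsilon$, Theorem 2 gives a mean recovery time at least of order $(D/\epsilon)^3$. Without lost time, (2) bounds it by $2D/\epsilon$.

## VI. Conclusions and Future Work

With lost time and short minimum GREENs, the point where the two thresholds meet obstructs recovery under quasi-dynamic control. For constant rates, the obstruction is permanent under (6). For Poisson arrivals in heavy traffic, it raises the exponent of the recovery time. The constant-rate analysis gives a simple safeguard for the tuning algorithm: keep at least one minimum GREEN above $\ell_i+\rho_i\ell/\epsilon$.

The upper bound in Theorem 2 and the transition in Theorem 3 are proved only under Assumption A. It remains open to locate the transition when maximum GREENs bind, to let minimum GREENs grow with the load, and to treat networks of intersections.
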